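# On the Cost of Misalignment in Equilibria for Signaling Games: Worst-Case and Rough Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large and how small the cost of the best equilibrium of the quadratic cheap talk game with bias $b$ can be. For every source with finite variance and every $N$, we construct an equilibrium whose root-mean-square error exceeds that of the optimal $N$-level quantizer by at most $2(N-1)|b|$. The constant $2$ cannot be reduced below $1/3$. For sources with a finite moment of order greater than two, we deduce that the best decoder cost is $O(|b|)$, with an explicit asymptotic constant. A matching lower bound holds when the source is supported on an interval and its log-density is locally absolutely continuous. Among sources with such a moment and a given high-rate quantization coefficient, the exponential source has the largest first-order cost. Finally, for each $\alpha\in(0,1)$, we construct arbitrarily small $\alpha$-Hölder perturbations of the exponential and Gaussian densities for which, as $b\to0$, the best decoder cost falls to order $|b|^{2/(1+\alpha)}$ and the number of bins in a fixed interval rises to order $|b|^{-1/(1+\alpha)}$. Both exponents are optimal for $\alpha$-Hölder log-densities.

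## 1 Introduction

In the cheap talk game of Crawford and Sobel [1], an encoder describes a source to a decoder whose preferred action differs from its own. Messages are free, yet the conflict of interest forces every equilibrium to be a quantizer. Sarıtaş, Furrer, Gezici, Linder and Yüksel [2] examined these quantizers for exponential and Gaussian sources. They bounded the number of bins, constructed equilibria with infinitely many bins, and ranked the equilibria of the exponential source. They also proposed treating arbitrary sources and comparing equilibria with optimal quantizers. In this paper, we make that comparison and use it to determine how far conclusions drawn from their two sources can be extended.

### 1.1 Problem Definition

#### 1.1.1 Cost of Misalignment

Optimal quantizers obey bounds that require only a moment of the source. Equilibria are fixed points of a best-response map, so a good quantizer does not immediately give a good equilibrium. Counting bins does not settle the matter either, since without log-concavity an equilibrium with more bins can have a larger cost [3]. We ask:

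- Does every source have an equilibrium that is close to an optimal quantizer in cost, with a guarantee that does not depend on the source?
- Which source loses the most from a small bias?

#### 1.1.2 Number of Bins

For $b<0$, it is shown in [2] that an exponential source with parameter $\lambda$ admits at most $\lfloor 1+1/(2\lambda|b|)\rfloor$ bins, and that a Gaussian source with variance $\sigma^2$ admits at most $\lfloor\sigma/(2|b|)\rfloor$ bins to the right of its mean. For the uniform source, the maximum is only of order $|b|^{-1/2}$ [1]. We ask:

- Can the order $1/|b|$ be improved in a way that survives a small perturbation of the density?
- By how much can such a perturbation reduce the equilibrium cost?

### 1.2 Preliminaries

The source $M$ is a real random variable with distribution function $F$ and finite variance. The encoder observes $M$ and sends a message, after which the decoder takes an action $U$. Both policies are deterministic and Borel measurable. The costs are $J^e=\mathbb E(M-U-b)^2$ and $J^d=\mathbb E(M-U)^2$, where $b\ne0$.

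By [1] and [4, Theorem 3.2], a Nash equilibrium is almost surely a quantizer whose bins are intervals. Its edges $m_k$ and actions $u_k$ satisfy

$$u_k=\mathbb E[M\mid m_{k-1}<M\le m_k],\qquad m_k=\frac{u_k+u_{k+1}}2+b, \tag{1}$$

except that an atom at an edge may go to either side. Conversely, any partition into intervals of positive probability that satisfies (1) is an equilibrium, once unused messages are decoded as one of the $u_k$. We write

$$l_k=m_k-m_{k-1},\qquad \xi_k=m_k-u_k,\qquad \rho_k=u_{k+1}-m_k .$$

Then $l_k=\rho_{k-1}+\xi_k$, and the second condition in (1) reads $\xi_k=\rho_k+2b$.

Since $J^e=J^d+b^2$ at an equilibrium, "cost" will mean $J^d$. Let $J^*(b)$ be its infimum over all equilibria. Let $D_N$ be the least mean-square error of a quantizer with at most $N$ levels. Replacing $(M,b)$ by $(-M,-b)$ changes neither quantity, so the proofs treat $b>0$.

Let $f$ be the density of the absolutely continuous part of the law of $M$, and define

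$$Q=\frac1{12}\Big(\int f^{1/3}\Big)^3,\qquad K_+=\frac23\iint_{x<y}f(x)^{1/3}f(y)^{2/3}\,dx\,dy .$$

Define $K_-$ like $K_+$, with the integral taken over $x>y$.

### 1.3 Related Literature

Kazıklı et al. [3] extended [2] to log-concave sources. For these sources they proved uniqueness for each feasible finite number of bins, and showed that the cost decreases with that number. They also constructed equilibria with infinitely many bins under tail assumptions.

In the Crawford–Sobel model, Spector [5] and Agastya, Bag and Chakraborty [6] proved that almost full revelation becomes possible as the conflict vanishes. The closest quantitative work is that of Dilmé [7], who obtained a first-order description of equilibria for regular densities on a bounded interval. The first-order cost for such densities should be credited to that work. The upper bounds below require no regularity, no bounded support, and no density. Our examples show that the first-order description can fail, even in its exponent, for positive Hölder densities.

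Several of our tools are borrowed. Dynamic programming with monotone thresholds is familiar in quantizer design [8], and we use the envelope argument of [9]. We rely on the theorems of Zador and Pierce as presented in [10]; a Lagrangian formulation of high-rate quantization appears in [11]. Proposition 2 is a version of the known monotone best-response argument for cheap talk (see [12]). The main new device is the recursion (3), which charges each bin edge a penalty chosen so that penalized optimal quantizers are exact equilibria.

### 1.4 Contributions

(i) For every finite-variance source, we prove $\sqrt{J^*(b)}\le\sqrt{D_N}+2(N-1)|b|$ for all $N$ and $b\neq0$ (Theorem 1). The constant is optimal up to a factor of six (Remark 1).

(ii) If $\mathbb E|M|^p<\infty$ for some $p>2$, we prove $J^*(b)\le(K_\pm+o(1))|b|$ as $b\to0^\pm$ (Theorem 2). We prove the matching lower bound for locally absolutely continuous log-densities on an interval (Theorem 3). Finite variance alone does not give a linear bound (Remark 2).

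(iii) Under the same moment assumption, we prove $J^*(b)\le(\frac43\sqrt Q+o(1))|b|$. The exponential source with negative bias attains this bound. Up to translation and reflection, it is the only source that does so among densities that are positive on an interval and zero elsewhere (Theorem 4).

(iv) If the log-density is $\alpha$-Hölder on a compact interval and $|b|\le1$, every equilibrium has $O(|b|^{-1/(1+\alpha)})$ bins there and costs $\Omega(|b|^{2/(1+\alpha)})$ (Theorem 5). For $0<\alpha<1$, arbitrarily small perturbations of the exponential and Gaussian densities attain both orders as $b\to0$ (Theorem 6).

## 2 Arbitrary Distributions

In this section the source may have atoms and a singular part. We use the following results from quantization theory.

**Fact 1** (Zador and Pierce; see [10, Section 6]). *Suppose $\mathbb E|M|^p<\infty$ for some $p>2$. Then $Q<\infty$ and $N^2D_N\to Q$. Moreover, $\sqrt{D_N}\le C_p\|M-\mathbb EM\|_p/N$ for all $N\ge1$, where $C_p$ depends only on $p$.*

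It is convenient to describe bins by quantile levels. Let $q(s)=\inf\{x:F(x)>s\}$ for $0<s<1$. This function is nondecreasing, right-continuous and square integrable. For $0\le s<t\le1$, put

$$\bar q(s,t)=\frac1{t-s}\int_s^tq(y)\,dy,\qquad d(s,t)=\int_s^t\big(q(y)-\bar q(s,t)\big)^2dy .$$

Set $\bar q(s,s)=q(s)$ for $0<s<1$, and $d(s,t)=0$ for $t\le s$. Then $\bar q$ is nondecreasing in each argument, and $d$ is continuous on $[0,1]^2$.

**Fact 2.** *For $s<t$,*

$$d(s,t)=\int_s^t\big(q(y)-\bar q(s,y)\big)^2dy=\int_s^t\big(\bar q(y,t)-q(y)\big)^2dy. \tag{2}$$

*Proof.* We have $d(s,t)=\int_s^tq^2-(\int_s^tq)^2/(t-s)$, which is locally absolutely continuous in each variable for $s<t$. Almost everywhere, its partial derivatives in $t$ and $s$ are $(q(t)-\bar q(s,t))^2$ and $-(\bar q(s,t)-q(s))^2$. Integrate, using that $d$ vanishes continuously on the diagonal. ∎

Fix $b>0$. Start from $\tau_1\equiv1$ and $V_1(s)=d(s,1)$, and define

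$$\begin{aligned}
r_n(s)&=\bar q(s,\tau_n(s))-q(s),\qquad W_n(t)=\int_t^1(r_n(y)+2b)^2dy,\\
V_{n+1}(s)&=\min_{s\le t\le1}\{d(s,t)+W_n(t)\},
\end{aligned} \tag{3}$$

where $\tau_{n+1}(s)$ is the largest minimizer. Also put

$$w_n(t)=\int_t^1\big(4br_n(y)+4b^2\big)dy .$$

Here $0\le r_n\le r_1$, and $\int_0^1r_1^2=\operatorname{Var}(M)$ by (2). Measurability follows inductively from part (i) of the next proposition, so the recursion is well defined.

**Proposition 1.**

*(i) Each $\tau_n$ is nondecreasing, $\tau_n(s)>s$ for $0<s<1$, and $\tau_{n+1}\le\tau_n$.*

*(ii) $V_n(s)=\int_s^1r_n^2$. Hence $W_n=V_n+w_n$.*

*(iii) For every $N$, there is an equilibrium with at most $N$ bins such that*

$$J^d+\sum_kw_N(F(m_k))\le V_N(0), \tag{4}$$

*where the sum is over its interior edges.*

*Proof.* (i) Let $s<s'$, $t=\tau_{n+1}(s)$ and $t'=\tau_{n+1}(s')$. Suppose that $t'<t$. By the first identity in (2) and the optimality of $t$,

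$$d(s',t)-d(s',t')\le d(s,t)-d(s,t')\le W_n(t')-W_n(t).$$

Thus $t$ is also a minimizer for $s'$, contrary to the choice of $t'$. This proves monotonicity.

For fixed $s$, the function $G(y)=d(s,y)+W_n(y)$ is absolutely continuous on $[s,1]$, with

$$G'(y)=\big(q(y)-\bar q(s,y)\big)^2-\big(r_n(y)+2b\big)^2\quad\text{a.e.} \tag{5}$$

If $0<s<1$, the first square tends to zero as $y\downarrow s$, while the second is at least $4b^2$. Hence $\tau_{n+1}(s)>s$.

Clearly $\tau_2\le\tau_1$. If $\tau_{n+1}\le\tau_n$, then $r_{n+1}\le r_n$, so $W_n-W_{n+1}$ is nonincreasing. Adding a nonincreasing function cannot decrease the largest minimizer. Therefore $\tau_{n+2}\le\tau_{n+1}$.

(ii) The case $n=1$ is (2). Since $W_n$ is decreasing, the minimum in (3) can equally be taken over $t\in[0,1]$. For $s<s'$ and every $t$, (2) gives

$$0\le d(s,t)-d(s',t)\le\int_s^{s'}r_1^2 .$$

Thus $V_{n+1}$ is absolutely continuous. Let $s\in(0,1)$ be a point where $V_{n+1}$ is differentiable and $q$ is continuous, and put $t=\tau_{n+1}(s)>s$. The function $d(\cdot,t)+W_n(t)$ lies above $V_{n+1}$ and touches it at $s$. Their derivatives therefore agree at $s$, which gives $V_{n+1}'(s)=-r_{n+1}(s)^2$. Since $V_{n+1}(1)=0$, the claim follows.

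(iii) Given $t_0$, define $t_k=\tau_{N-k+1}(t_{k-1})$ for $1\le k\le N$. Then $t_N=1$, and (ii) gives

$$V_N(t_0)=\sum_{k=1}^Nd(t_{k-1},t_k)+\sum_{k=1}^{N-1}w_{N-k}(t_k). \tag{6}$$

Take $t_0=0$, and consider an index $k$ with $0<t_k<1$. Write $s=t_{k-1}$, $t=t_k$ and $n=N-k$. By (i), $s<t<\tau_n(t)=t_{k+1}$. Put

$$u=\bar q(s,t),\qquad u'=\bar q(t,\tau_n(t)),\qquad m=\frac{u+u'}2+b .$$

We claim that $q\le m$ on $(0,t)$ and $q>m$ on $(t,1)$.

The point $t$ minimizes $G$, and the right side of (5) has the sign of

$$\delta(y)=2q(y)-\bar q(s,y)-\bar q(y,\tau_n(y))-2b .$$

For $s<y<t$, monotonicity of $\bar q$ and $\tau_n$ gives $\delta(y)\ge2(q(y)-m)$. If $q$ exceeded $m$ somewhere to the left of $t$, then $G$ would be strictly increasing just to the left of $t$, which is impossible.

For $y>t$, the same monotonicity gives

$$\delta(y)\le2(q(y)-m)-(\bar q(s,y)-u).$$

If $q(t)<m$, then $\delta<0$ just to the right of $t$, which is impossible. Suppose instead that $q=m$ on an interval $[t,t+\eta)$. Then $u'\ge m$, so $m-u=u'-m+2b>0$. Hence $\bar q(s,y)>u$ and $\delta(y)<0$ on $(t,t+\eta)$, which is again impossible. This proves the claim.

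Consequently $F(m)=t$. The edges $m$ obtained in this way cut the source into exactly the nonempty quantile cells $(t_{k-1},t_k)$, and they satisfy (1). Finally, (4) follows from (6) and $w_{N-k}\ge w_N\ge0$. ∎

The equilibrium just constructed solves a minimization problem, so it can be compared with any quantizer.

**Theorem 1.** *For every source with finite variance, every $b\ne0$ and every $N\ge1$, there is an equilibrium with at most $N$ bins such that*

$$\sqrt{J^d}\le\sqrt{D_N}+2(N-1)|b| .$$

*Proof.* By Proposition 1(ii) and Minkowski's inequality, $\sqrt{W_n}\le\sqrt{V_n}+2b$. Hence

$$V_{n+1}(s)\le d(s,t)+\big(\sqrt{V_n(t)}+2b\big)^2\qquad(s\le t). \tag{7}$$

Fix $0=s_0\le\dots\le s_N=1$. We claim that, for $0\le k\le N-1$,

$$\sqrt{V_{N-k}(s_k)}\le\Big(\sum_{j>k}d(s_{j-1},s_j)\Big)^{1/2}+2(N-k-1)b .$$

For $k=N-1$ this is an equality. The step from $k$ to $k-1$ follows from (7) and the inequality $\sqrt{x^2+(y+z)^2}\le\sqrt{x^2+y^2}+z$ for $z\ge0$.

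Take $k=0$ and minimize over the $s_j$. Nearest-neighbor quantizers have interval cells, so the minimum of the sum is $D_N$. Thus

$$\sqrt{V_N(0)}\le\sqrt{D_N}+2(N-1)b, \tag{8}$$

and (4) completes the proof. ∎

**Corollary 1.** *For every source with finite variance, $J^*(b)\to0$ as $b\to0$. Further, for all $b\ne0$:*

*(i) If $M$ takes values in an interval of length $L$, then $J^*(b)\le4L|b|$.*

*(ii) If $\mathbb E|M|^p<\infty$ with $p>2$, then $J^*(b)\le8C_p\|M-\mathbb EM\|_p|b|$.*

*Proof.* The first statement follows from $D_N\to0$. Suppose that $\sqrt{D_N}\le A/N$ for all $N$, with $A>0$. Choosing $N=\lceil\sqrt{A/(2b)}\rceil$ in (8) gives

$$J^*(b)\le V_N(0)\le8Ab. \tag{9}$$

In (i), the uniform quantizer gives $A=L/2$. In (ii), use Fact 1. ∎

Theorem 1 discards the penalty in (4). Keeping it yields the sharp asymptotic constant.

**Theorem 2.** *If $\mathbb E|M|^p<\infty$ for some $p>2$, then*

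$$\limsup_{b\to0^\pm}\frac{J^*(b)}{|b|}\le K_\pm .$$

*Proof.* We express the limit of (3) as a penalized quantization problem and evaluate it at high rate. We then show that the distortion accounts for at most one third of its value.

*Part-I: The limiting recursion.* For a function $a\ge0$ on $[0,1]$, define

$$\Lambda[a](s,t)=\inf\Big\{\sum_{k=1}^nd(t_{k-1},t_k)+\sum_{k=1}^{n-1}a(t_k):\ n\ge1,\ s=t_0\le\dots\le t_n=t\Big\}.$$

By Proposition 1, $r_n$ decreases to a limit $r$, and

$$V_n(s)\downarrow V(s)=\int_s^1r^2,\qquad w_n(s)\downarrow w(s)=\int_s^1(4br+4b^2).$$

Equation (6) gives $V(s)\ge\Lambda[w](s,1)$. Passing to the limit in (3) gives $V(s)\le d(s,t)+w(t)+V(t)$ for $s\le t$. Iterating this inequality, and using $w(1)=V(1)=0$, we obtain

$$V(s)=\Lambda[w](s,1). \tag{10}$$

*Part-II: High-rate evaluation.* Choose a Borel set $S\subset\{0<f<\infty\}$ that carries the absolutely continuous part of the law and is null for the singular part. Put $h(s)=f(q(s))^{-2/3}$ if $q(s)\in S$, and $h(s)=0$ otherwise. The change of variables $x=q(s)$ gives

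$$\int_s^th=\int_{q(s)}^{q(t)}f^{1/3},\qquad K_+=\frac23\int_0^1h(s)\int_s^1\sqrt{h(t)}\,dt\,ds, \tag{11}$$

where $q(0)$ and $q(1)$ are understood as limits.

Fix $s<t$ and let $Z=\int_s^th$. Apply Fact 1 to the image under $q$ of the uniform law on $(s,t)$. It shows that the least value of $\sum d(t_{k-1},t_k)$ over partitions of $[s,t]$ into $n$ cells is $(Z^3/12+o(1))n^{-2}$. Therefore, for a constant $a\ge0$,

$$\lim_{b\downarrow0}\frac{\Lambda[ab^{3/2}](s,t)}b=\inf_{\nu>0}\Big(\frac{Z^3}{12\nu^2}+a\nu\Big)=\kappa a^{2/3}Z,\qquad\kappa=\frac{6^{2/3}}4. \tag{12}$$

Indeed, the upper bound follows by taking $n=\lceil\nu/\sqrt b\rceil$. The lower bound is trivial if $Z=0$. If $Z>0$, a value of order $b$ requires $n\to\infty$, so the asymptotic formula applies.

Now suppose that nonnegative functions $\omega_b$ converge uniformly to a continuous function $\omega$ along a sequence $b\downarrow0$. Then

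$$\frac1b\Lambda[b^{3/2}\omega_b](s,1)\longrightarrow\kappa\int_s^1h\,\omega^{2/3}. \tag{13}$$

To see this, divide $[s,1]$ into finitely many fixed intervals, and bound $\omega_b$ above and below by constants on each. For the lower bound, insert the division points into any partition without charging a penalty; this cannot increase its distortion. For the upper bound, concatenate partitions of the fixed intervals, at an additional penalty $O(b^{3/2})$. Apply (12) on each interval, and then refine the division.

*Part-III: The size of the penalty.* Choose a sequence $b\downarrow0$ along which $J^*(b)/b$ tends to its upper limit. Put $\omega_b=b^{-3/2}w$. By the Cauchy–Schwarz inequality, for $s<t$,

$$0\le\omega_b(s)-\omega_b(t)\le4\Big((t-s)\frac{V(s)-V(t)}b\Big)^{1/2}+4\sqrt b\,(t-s). \tag{14}$$

By (9), $V(0)/b$ is bounded. Since $\omega_b(1)=0$, the Arzelà–Ascoli theorem gives a subsequence along which $\omega_b\to\omega$ uniformly. From (10), (13) and (14),

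$$0\le\omega(s)-\omega(t)\le4\Big((t-s)\,\kappa\int_s^th\,\omega^{2/3}\Big)^{1/2}.$$

The right side is at most $2\int_s^t(1+\kappa h\omega^{2/3})$, so $\omega$ is absolutely continuous. Dividing by $t-s$ and letting $t\downarrow s$ gives $-\omega'\le4\sqrt{\kappa h}\,\omega^{1/3}$ almost everywhere. Wherever $\omega>0$, this says that $-(\omega^{2/3})'\le\frac83\sqrt{\kappa h}$. Integrating up to the first zero of $\omega$ yields

$$\omega(s)^{2/3}\le\frac83\sqrt\kappa\int_s^1\sqrt h .$$

Since $\kappa^{3/2}=3/4$, equations (11) and (13) give

$$v:=\lim\frac{V(0)}b=\kappa\int_0^1h\,\omega^{2/3}\le3K_+. \tag{15}$$

*Part-IV: Separating distortion from penalty.* For each $b$, choose $N$ with $V_N(0)\le V(0)+b^2$, and take the equilibrium of Proposition 1(iii). Let $\Pi=\sum_kw(F(m_k))$. By (4),

$$J^d+\Pi\le(v+o(1))b .$$

For fixed $\theta>1$, apply (13) to $\theta\omega_b$. This gives

$$J^d+\theta\Pi\ge\Lambda[\theta w](0,1)=(\theta^{2/3}v+o(1))b .$$

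Eliminating $\Pi$, we find

$$\limsup\frac{J^d}b\le\frac{\theta-\theta^{2/3}}{\theta-1}\,v .$$

As $\theta\downarrow1$, the right side tends to $v/3$, which is at most $K_+$ by (15). ∎

## 3 Regular Distributions and the Exponential Worst Case

We now show that Theorem 2 cannot be improved. The lower bound covers all equilibria, including those with infinitely many bins.

**Theorem 3.** *Suppose that $M$ has finite variance and a density $f$ that is positive on an open interval $I$, possibly unbounded, and zero elsewhere. If $\log f$ is locally absolutely continuous on $I$, then*

$$\liminf_{b\to0^\pm}\frac{J^*(b)}{|b|}\ge K_\pm,$$

*where $K_\pm$ may be infinite. If also $\mathbb E|M|^p<\infty$ for some $p>2$, then $J^*(b)\sim K_\pm|b|$ as $b\to0^\pm$.*

*Proof.* It suffices to consider a sequence of equilibria with $b\downarrow0$ and $J^d\to0$. Fix $[a,a']\subset I$, and choose $\eta>0$ with $[a-\eta,a'+\eta]\subset I$. On this larger interval, $f\ge c>0$. A bin of length $l$ whose closure meets $[a,a']$ contributes at least $c\min(l,\eta)^3/12$ to the cost. Hence the lengths of these bins tend to zero uniformly.

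Label the edges in $[a,a']$ as $m_0<\dots<m_n$. Let $\psi=\log f$, and for $1\le k\le n$ put

$$\Delta_k=\psi(m_k)-\psi(m_{k-1}),\qquad e_k=\int_{m_{k-1}}^{m_k}\big|\psi'(x)-\Delta_k/l_k\big|\,dx .$$

We have $\sum\Delta_k^2\le\max_k|\Delta_k|\int_a^{a'}|\psi'|\to0$. We also have $\sum e_k\to0$. This is clear if $\psi'$ is continuous, and it follows in general by $L^1$ approximation, because averaging over bins is a contraction in $L^1$.

For $0\le y\le1$,

$$|\psi(m_{k-1}+yl_k)-\psi(m_{k-1})-y\Delta_k|\le e_k .$$

Computing the centroid of the bin therefore gives, with absolute implied constants once $b$ is small,

$$\frac{\rho_{k-1}}{l_k}=\frac12+\frac{\Delta_k}{12}+O(e_k+\Delta_k^2),\qquad\log\frac{\rho_{k-1}}{\xi_k}=\frac{\Delta_k}3+O(e_k+\Delta_k^2). \tag{16}$$

The equilibrium condition gives $\xi_k^2=\rho_k^2+2b(u_{k+1}-u_k)$. Set $Y_k=\rho_k^2f(m_k)^{2/3}$. By (16),

$$Y_{k-1}=\exp(\varepsilon_k)\big[Y_k+2bf(m_k)^{2/3}(u_{k+1}-u_k)\big],\qquad\text{where }\sum_k|\varepsilon_k|\to0 .$$

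Iterate this identity and use $Y_n\ge0$. Since $u_j<m_j<u_{j+1}$, the resulting sums are Riemann sums. Uniformly in $k$,

$$Y_{k-1}\ge2b\Big(\int_{m_{k-1}}^{a'}f^{2/3}-o(1)\Big).$$

By (16), the $k$-th bin contributes

$$(1+o(1))\frac{f(m_{k-1})l_k^3}{12}=(1+o(1))\frac{l_kf(m_{k-1})^{1/3}Y_{k-1}}3$$

to the cost, again uniformly in $k$. Summing gives

$$\liminf\frac{J^d}b\ge\frac23\iint_{a<x<y<a'}f(x)^{1/3}f(y)^{2/3}\,dx\,dy .$$

Let $[a,a']$ increase to $I$. The last statement of the theorem follows from Theorem 2. ∎

For the exponential source, direct integration gives

$$K_+=\frac1\lambda,\qquad K_-=\frac2\lambda,\qquad Q=\frac9{4\lambda^2}. \tag{17}$$

Negative bias is the case in which [2] finds a finite bound on the number of bins. The next theorem shows that this case is extremal.

**Theorem 4.** *If $\mathbb E|M|^p<\infty$ for some $p>2$, then*

$$\limsup_{b\to0}\frac{J^*(b)}{|b|}\le\frac43\sqrt Q=\frac43\lim_{N\to\infty}N\sqrt{D_N}.$$

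*An exponential source attains equality as $b\uparrow0$. If $M$ has a density that is positive on an interval and zero elsewhere, equality holds only if $M-x_0$ or $x_0-M$ is exponential for some $x_0$.*

*Proof.* Let $H(y)=\int_{-\infty}^yf^{1/3}$. By the Cauchy–Schwarz inequality,

$$K_+=\frac23\int\big(Hf^{1/6}\big)f^{1/2}\le\frac23\Big(\int H^2H'\Big)^{1/2}\Big(\int f\Big)^{1/2}\le\frac23\Big(\frac{H(\infty)^3}3\Big)^{1/2}=\frac43\sqrt Q .$$

The same bound holds for $K_-$ by reflection, so Theorem 2 gives the inequality. Theorem 3 and (17) give equality for the exponential source.

For the last statement, equality forces $K_+=\frac43\sqrt Q$, after a reflection if necessary. The equality case of Cauchy–Schwarz then gives $H'=\gamma H$ almost everywhere on the supporting interval, for some $\gamma>0$. Thus $H(y)=Ce^{\gamma y}$ there. Since $H$ tends to zero at the left endpoint, that endpoint is $-\infty$. Since $f=(H')^3$ is integrable, the right endpoint $x_0$ is finite. Hence $x_0-M$ is exponential. ∎

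**Remark 1.** *The constant $2$ in Theorem 1 cannot be replaced by a number smaller than $1/3$, even for large $N$.*

*Proof.* Take the exponential source with $\lambda=1$ and $b=-9/(2N^2)$. By Theorem 3 and (17), $\sqrt{J^*(b)}\sim3/N$ and $\sqrt{D_N}\sim3/(2N)$. Their difference is asymptotic to $N|b|/3$. ∎

**Remark 2.** *There is a source with finite variance for which $J^*(b)/|b|\to\infty$ as $b\to0$.*

*Proof.* Take $f(x)$ proportional to $(2+|x|)^{-3}\log^{-2}(2+|x|)$. The variance is finite, but the integral of $f^{1/3}$ diverges on both tails. Thus $K_+=K_-=\infty$, and Theorem 3 applies. ∎

## 4 Perturbed Exponential and Gaussian Distributions

Under the moment assumption of Theorem 2, irregularity of the density cannot raise the first-order cost above $K_\pm|b|$. It can, however, lower the cost by a power of $|b|$. We first prove a limit on this improvement.

**Theorem 5.** *Let $0<\alpha\le1$. Suppose that, on a nondegenerate compact interval $I$, the source has a positive density satisfying*

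$$|\log f(x)-\log f(y)|\le\Gamma|x-y|^\alpha$$

*for some $\Gamma>0$. Then there are constants $c,C>0$ such that, for $0<|b|\le1$, every equilibrium has at most $C|b|^{-1/(1+\alpha)}$ edges in $I$ and has cost at least $c|b|^{2/(1+\alpha)}$.*

*Proof.* Let $m_0<\dots<m_n$ be the edges in $I$, if there are any. For $1\le k\le n$,

$$\frac{\rho_{k-1}}{\xi_k}=\frac{\int_{m_{k-1}}^{m_k}(x-m_{k-1})f(x)\,dx}{\int_{m_{k-1}}^{m_k}(m_k-x)f(x)\,dx}\in\big[e^{-\Gamma l_k^\alpha},e^{\Gamma l_k^\alpha}\big].$$

Put $R=1+e^{\Gamma|I|^\alpha}$. It follows that

$$l_k\le R\xi_k,\qquad\rho_{k-1}\ge\xi_k/R,\qquad\rho_{k-1}\ge\xi_k-\Gamma R^\alpha\xi_k^{1+\alpha}.$$

Define $\ell$ by $\Gamma R^\alpha\ell^{1+\alpha}=b$, and recall that $\xi_{k-1}=\rho_{k-1}+2b$. If $\xi_k\le\ell$, then $\xi_{k-1}\ge\xi_k+b$. If $\xi_k>\ell$, then $\xi_{k-1}\ge\ell/R$. By induction,

$$\xi_{n-j}\ge\min(jb,\ell/R).$$

Thus all but at most $\ell/b+1$ of these $n$ bins have length at least $\ell/R$. Since $\alpha\le1$ and $b\le1$,

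$$n\le R|I|/\ell+\ell/b+1=O\big(b^{-1/(1+\alpha)}\big).$$

Finally, $\nu$ edges cut $I$ into at most $\nu+1$ intervals. An interval of length $l$ contributes at least $(\min_If)l^3/12$ to the cost. By convexity,

$$J^d\ge\frac{|I|^3\min_If}{12(\nu+1)^2}, \tag{18}$$

which proves the cost bound. ∎

To attain these bounds, it suffices to satisfy the equilibrium conditions as inequalities. For $b>0$, call a partition, with the centroids as its actions, *admissible* if $\xi_k\ge\rho_k+2b$ at every interior edge. *Lloyd's iteration* replaces each interior edge by $m_k'=(u_k+u_{k+1})/2+b$ and then recomputes the centroids.

**Proposition 2.** *Let $b>0$, and let $M$ have a density that is positive on an interval and zero elsewhere. Consider an admissible partition whose interior edges $m_1<m_2<\cdots$ are finite in number or tend to $+\infty$. All its Lloyd iterates are admissible. If their first edges are bounded below, they converge to an equilibrium whose cost is at most that of the initial partition.*

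*Proof.* Admissibility gives $m_{k-1}<u_k<m_k'\le m_k$, so the new edges are ordered and lie in the support. The points of $(m_k',m_k]$ are reassigned from $u_k$ to $u_{k+1}$. They lie to the right of $(u_k+u_{k+1})/2$, so their squared errors decrease. Recomputing the centroids cannot increase the cost.

No edge has moved to the right, so $u_k'\le u_k$. Hence $m_k'\ge(u_k'+u_{k+1}')/2+b$, which is admissibility.

Under the boundedness assumption, each edge decreases to a finite limit. Every bin with an interior right edge has length at least $\xi_k\ge2b$, and a last bin, if present, only grows. Thus all limiting bins have positive probability. The centroids converge, so the limit satisfies (1). Fatou's lemma gives the cost bound. ∎

Fix $0<\alpha<1$ and an odd integer $B$ with $B^\alpha\ge2$ and $B^{1-\alpha}\ge10$. We use the Weierstrass function

$$g(x)=\sum_{j\ge0}B^{-j\alpha}\sin(2\pi B^jx).$$

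It satisfies $|g|\le2$ and $g(1/2-x)=g(x)$. It is $\alpha$-Hölder, as is seen by splitting the series for $g(x)-g(y)$ where $B^{-j}$ is comparable to $|x-y|$.

**Theorem 6.** *Let $f_0$ be an exponential or Gaussian density, let $0<\epsilon\le1/4$, and let the source have density $f$ proportional to $(1+\epsilon g)f_0$. As $b\to0$ from either side:*

*(i) $J^*(b)=\Theta\big(|b|^{2/(1+\alpha)}\big)$.*

*(ii) For every nondegenerate compact interval $I$ in the support, the largest number of edges that an equilibrium has in $I$ is $\Theta\big(|b|^{-1/(1+\alpha)}\big)$.*

*Proof.* Theorem 5 gives the lower bound in (i) and the upper bound in (ii). By (18), both remaining bounds follow if we construct an equilibrium of cost $O(|b|^{2/(1+\alpha)})$.

The reflection $x\mapsto1/2-x$ preserves $g$. We may therefore take $b>0$ and consider three cases:

- (a) $f_0$ is exponential on $[0,\infty)$;
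- (b) $f_0$ is Gaussian;
- (c) $f_0(x)=\lambda e^{\lambda(x-1/2)}$ on $(-\infty,1/2]$.

Let $l=B^{-n}$, where $n$ is the largest integer such that $\epsilon l^{1+\alpha}\ge40b$. Then $n\to\infty$ and $l=\Theta(b^{1/(1+\alpha)})$. Take as edges all multiples of $l$ that lie in the interior of the support and are at least $-n^2$. Every bin has length $l$, except for the unbounded first bin in (b) and (c), and the last bin in (c), which has length $l/2$.

*Part-I: The centroids lie to the left of the midpoints.* Consider a bin of length $l$ with midpoint $z$. All integrals in this part are over that bin. For $j\ge n$,

$$\int(x-z)\sin(2\pi B^jx)\,dx=-\frac l{2\pi B^j}<0 .$$

The terms of $g$ with $j<n$ have total Lipschitz constant at most $2\pi l^{\alpha-1}/(B^{1-\alpha}-1)\le2\pi l^{\alpha-1}/9$. Keeping only $j=n$ among the remaining terms, we get

$$\int(x-z)g(x)\,dx\le\Big(-\frac1{2\pi}+\frac\pi{54}\Big)l^{2+\alpha}\le-\frac{l^{2+\alpha}}{10}.$$

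Since $1+\epsilon g\le3/2$, the centroid for the weight $1+\epsilon g$ is at most $z-\epsilon l^{1+\alpha}/15$.

It remains to include the factor $f_0$. On the part of the support to the right of $-n^2$, we have $(\log f_0)'\le\beta$, where $0\le\beta=O(n^2)$. For $0\le\theta\le1$, let $X_\theta$ have density proportional to $(1+\epsilon g)f_0^\theta$ on the bin. Since $\log f_0(x)-\beta x$ is nonincreasing there,

$$\frac d{d\theta}\mathbb EX_\theta=\operatorname{Cov}\big(X_\theta,\log f_0(X_\theta)\big)\le\beta\operatorname{Var}(X_\theta)\le\frac{\beta l^2}4=o(l^{1+\alpha}).$$

Thus, for small $b$, every bin of length $l$ has its centroid at most $z-\epsilon l^{1+\alpha}/20\le z-2b$.

*Part-II: Admissibility and cost.* By Part-I, $\xi_k\ge l/2+2b$ at the right edge of each bin of length $l$. Also $\rho_k\le l/2$ at every interior edge, including the last one in (c). Only the first edge in (b) and (c) remains to be checked.

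Since $1/2\le1+\epsilon g\le3/2$, the quantity $\mathbb E[m-M\mid M\le m]$ is within a factor of three of its value under $f_0$. That value is $1/\lambda$ in (c). In (b), it is asymptotic to $\sigma^2/|m|$ as $m\to-\infty$. At $m_1=-n^2$ we therefore have $\xi_1\ge c/n^2\ge l/2+2b$ for small $b$. The partition is admissible.

Its bounded bins contribute at most $l^2/4$ to the cost. The unbounded bin, if present, contributes at most $\mathbb E[M^2;M\le-n^2]=O(e^{-cn^2})=o(l^2)$.

*Part-III: Passing to an equilibrium.* We check that, for fixed $b$, the first edge stays bounded below under Lloyd's iteration.

In (a), it is positive. In (b), every iterate has $\xi_1\ge2b$, whereas $\xi_1\to0$ as $m_1\to-\infty$. In (c), the centroid of each bin is within $3/\lambda$ of its right endpoint, and admissibility gives $\rho_k\le\xi_k\le3/\lambda$. Each bounded bin thus has length at most $6/\lambda$. Their number is fixed and the last one ends at $1/2$, so the first edge is bounded below.

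Proposition 2 now gives an equilibrium of cost $O(l^2)=O(b^{2/(1+\alpha)})$. ∎

Since $\alpha$ and $\epsilon$ can be arbitrarily small, Theorem 6 answers the first question of Section 1.1.2.

**Corollary 2.** *Let $f_0$ be an exponential or Gaussian density, and let $\eta>0$ and $\gamma<1$. There is a density $f$, continuous on its support and satisfying $|f-f_0|\le\eta f_0$, with the following property. For every nondegenerate compact interval $I$ in the support and all sufficiently small $|b|>0$, some equilibrium has more than $|b|^{-\gamma}$ bins in $I$.*

*Proof.* Choose $\alpha\in(0,1)$ with $1/(1+\alpha)>\gamma$, and take $\epsilon$ small in Theorem 6. ∎

Thus the bounds of order $1/|b|$ in [2] cannot be replaced by any smaller power that remains valid on such a neighborhood of either density.

## 5 Concluding Remarks

We have compared the best cheap talk equilibrium with optimal quantizers for all sources with finite variance. Under a moment of order greater than two, the cost of misalignment is at most linear in the bias. For a given quantization coefficient, its first-order constant is largest for the exponential source. The linear rate is exact when the log-density is locally absolutely continuous on a supporting interval. In contrast, arbitrarily small Hölder perturbations of the exponential and Gaussian densities realize every exponent strictly between one and two.

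The best constant in Theorem 1 lies in $[1/3,2]$, and we have not determined it. It also remains to characterize all sources that attain equality in Theorem 2.
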